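# Continuous Aggregators Reduce to Binary Connectives under the Well-Founded Semantics, but Not in Stratified Fuzzy Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuzzy logic programs may use monotone aggregators of any arity, and approximation fixpoint theory (AFT) supplies their semantics. We ask whether large arities add expressive power over the unit interval when auxiliary atoms are allowed.

We show that every lower semicontinuous symmetric approximator on finitely many atoms is reproduced, with all its stable fixpoints, by a finite program with continuous unary and binary connectives. In particular, the ultimate semantics of programs with continuous connectives reduce to the standard semantics of such programs. The proof rests on a monotone counterpart of Kolmogorov's superposition theorem that nests a greatest fixpoint inside a least one.

This alternation is necessary. For every $k\ge2$, some Lipschitz aggregator of arity $k+5$ cannot be obtained from arbitrary monotone $k$-ary functions by alternation-free fixpoints. Hence no stratified program with $k$-ary connectives reproduces its bounds on all interval-valued inputs.

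## 1 Introduction

In classical logic programming, conjunction and disjunction express every monotone way of combining truth values. Fuzzy logic programming has no such basis at hand, so its general frameworks admit arbitrary monotone *aggregators* in rule bodies [Vojtáš, 2001; Medina *et al.*, 2001].

Kettmann *et al.* [2025] placed these programs within approximation fixpoint theory (AFT). They associate an approximator with each program, and recover from it the well-founded semantics of Loyer and Straccia [2009] and the stable models of Cornejo *et al.* [2018]. They also obtain a splitting theorem, in which an upper stratum receives intervals of truth values from a lower one, and more precise *ultimate* semantics.

This raises the converse question of how much of AFT the programs can express. With unrestricted aggregators the answer is trivial, since an entire approximator can be hidden in the connectives. The question has content once their arity is bounded. In the two-valued case the bound is harmless. For instance, replacing each body by the disjunction of its prime implicants turns the ultimate approximator into the standard one, as in the construction of hazard-free circuits [Huffman, 1957]. That translation works rule by rule and preserves stratification.

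We show that over $[0,1]$ a translation still exists, and that both of these properties must be given up.

1. Every aggregator $f$ of Baire class 1, and so every continuous one, can be written as
$$f(x)=\mu y.\;\pi\bigl(\nu w.\,\min\{\gamma_f(w),G_0(w,y),G_1(w,x_1),\dots,G_n(w,x_n)\}\bigr).$$
Here $\mu$ and $\nu$ denote least and greatest fixpoints. All functions on the right are continuous and monotone, and only the unary $\gamma_f$ depends on $f$ (Theorem 3).
2. Every lower semicontinuous symmetric approximator on $N$ atoms has, up to auxiliary atoms, the same stable fixpoints as a program with at most $4N$ rules and continuous connectives of arity at most two (Theorem 5). Such programs also capture the ultimate well-founded and stable models of every program with continuous connectives (Theorem 13).
3. For each $k\ge2$, some Lipschitz aggregator of arity $k+5$ is computed by no alternation-free fixpoint system of monotone $k$-ary functions, continuous or not (Theorem 10). On interval-valued inputs, no stratified or tight $k$-ary program defines it (Corollary 11). No $k$-ary program at all can replace it in every context under the well-founded semantics (Theorem 12).

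The closest earlier work concerns superpositions without fixpoints. Arnold [1957] and Kolmogorov [1957] showed that continuous functions are composed of binary continuous ones, but the pieces need not be monotone. Filmus *et al.* [2016] raised the question of reducing arity for monotone real functions. Hrubeš and Pudlák [2018] gave a reduction for circuits with Boolean inputs, at a cost that grows with the number of inputs. Halaš and Pócs [2016] generate all aggregation functions on a finite lattice from unary and binary ones, and use infinite suprema on real intervals. Our lower bound applies to superpositions, and persists when recursive blocks of any size are added.

For two-valued programs with variables, stratified negation is known to be weaker than well-founded negation [Kolaitis, 1991; Van Gelder, 1993]. Our separation occurs for finite propositional programs, and holds against every choice of connectives of a given arity.

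Section 2 fixes notation. Section 3 proves the superposition theorem, and Section 4 turns it into programs. Section 5 proves the lower bound. Section 6 applies both results to rule-by-rule translations and to the ultimate semantics.

## 2 Background

Truth values lie in $[0,1]$, and tuples are ordered componentwise. We write $x\ll x'$ if $x_i<x'_i$ for all $i$, and $[m]$ for $\{1,\dots,m\}$. The *dual* of $g\colon[0,1]^n\to[0,1]$ is $g^\partial(x):=1-g(\mathbf 1-x)$.

A function $g$ is of *Baire class 1* if all sets $\{g>q\}$ and $\{g<q\}$ are countable unions of closed sets. This includes all lower or upper semicontinuous functions.

### 2.1 Approximation Fixpoint Theory

We use the definitions of Denecker *et al.* [2000], with inputs added. A finite set $\Pi$ of atoms is divided into *input atoms* $\Pi_{\rm in}$ and *defined atoms* $\Pi_{\rm def}$. Let $\mathcal I:=[0,1]^\Pi$. A pair $(L,U)\in\mathcal I^2$ is *consistent* if $L\le U$ and *exact* if $L=U$. Its *input* is its restriction to $\Pi_{\rm in}$. The *precision order* is given by $(L,U)\le_p(L',U')$ iff $L\le L'$ and $U'\le U$.

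A symmetric approximator is determined by its first component, and we identify the two. Thus an *approximator* is a map $A\colon\mathcal I^2\to[0,1]^{\Pi_{\rm def}}$ that is monotone in its first argument and antimonotone in its second. Put
$$S_A(L,U):=\mu Z.\,A(L[Z],U),$$
where $L[Z]$ agrees with $Z$ on defined atoms and with $L$ on input atoms. Note that $S_A(L,U)$ depends on $L$ only through the input atoms. A *stable fixpoint* of $A$ is a pair with
$$L|_{\Pi_{\rm def}}=S_A(L,U)\quad\text{and}\quad U|_{\Pi_{\rm def}}=S_A(U,L).$$
If $(I,I)$ is a stable fixpoint, then $I$ is a *stable model*.

For each consistent input there is a $\le_p$-least stable fixpoint with that input, the *well-founded fixpoint*. It is consistent and depends $\le_p$-monotonically on the input. Using $A$ in place of $S_A$ gives the *Kripke–Kleene fixpoint*. Without input atoms, these are the usual notions.

### 2.2 Fuzzy Logic Programming

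A *connective*, or *aggregator*, is a monotone function $[0,1]^n\to[0,1]$. Constants are the case $n=0$. *Formulas* are built by connectives from literals $r$ and ${\sim}r$, where $r\in\Pi$.

A *program* $P$ has one rule $p\gets\mathcal B_p$ for each defined atom $p$. It is *$k$-ary* if all its connectives have arity at most $k$, and *binary* if it is $2$-ary. For $k\ge2$ this format loses nothing: a rule weight acts as a unary connective, and rules with the same head can be joined by binary maxima (cf. [Kettmann *et al.*, 2026]).

Write $\varphi(L,U)$ for the value of a formula $\varphi$ when $r$ is read as $L(r)$ and ${\sim}r$ as $1-U(r)$. The approximator of Kettmann *et al.* [2025] is
$$\mathcal T_P(L,U)(p):=\mathcal B_p(L,U),$$
and the fixpoints of $P$ are those of $\mathcal T_P$. The value $S_{\mathcal T_P}(L,U)$ is the least model, with input values taken from $L$, of the *reduct* of $P$ by $U$. The reduct replaces each ${\sim}r$ by the constant $1-U(r)$.

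The *dependency graph* has a positive edge from $r$ to $p$ if $r$ occurs unnegated in $\mathcal B_p$, and a negative edge if ${\sim}r$ occurs there. A program is

- *positive* if there is no negative edge;
- *stratified* if no cycle contains a negative edge [Apt *et al.*, 1988];
- *tight* if there is no cycle of positive edges;
- *unmixed* if no strongly connected component contains both a negative edge and a cycle of positive edges.

Stratified programs and tight programs are unmixed.

We use the *splitting theorem* [Vennekens *et al.*, 2006; Kettmann *et al.*, 2025, Section 6.2]. It says that the well-founded fixpoint can be computed along any ordered partition of the atoms with no edge from a later part to an earlier one. On each part, it is the well-founded fixpoint of that part's rules, with the bounds of the earlier parts as input. Every consistent input $(\ell,u)$ on atoms $x_1,\dots,x_n$ arises in this way, from the lower part
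$$e\gets{\sim}e,\qquad x_i\gets\max(\ell_i,\min(u_i,e))\quad(i\in[n]).\tag{1}$$

**Definition 1.** A program with input atoms $x_1,\dots,x_n$ and a distinguished defined atom $y$ *defines* the aggregator $f$ if, at every consistent input $(\ell,u)$, its well-founded fixpoint has $L(y)=f(\ell)$ and $U(y)=f(u)$.

These are the bounds produced by the single rule $y\gets f(x_1,\dots,x_n)$.

**Example 1.** Let $\operatorname{avg}$ be the binary arithmetic mean. The rule $y\gets\operatorname{avg}(x,{\sim}x)$ gives $y$ the value $\frac12$ at every exact input. It does not define the constant $\frac12$, since at input $(0,1)$ it gives the bounds $(0,1)$.

## 3 A Superposition Theorem with Fixpoints

We first construct binary connectives $G_0,G_1,\dots$ that will serve for all aggregators.

Let $C$ be the middle-thirds Cantor set and $\pi$ the Cantor function. The function $\pi$ is continuous, monotone and self-dual, and $\pi(C)=[0,1]$. Let $D$ be the set of dyadic rationals in $(0,1)$, and write $|q|=m$ if $q$ is an odd multiple of $2^{-m}$. The components of $[0,1]\setminus C$, called *gaps*, are indexed by $D$ so that $\pi$ has value $q$ on gap $q$.

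Inside gap $q$, choose a homeomorphic copy $C_q$ of $C$ and a continuous surjection $C_q\to[0,1]^{\mathbb N}$. Denote the image of $w\in C_q$ by $(h_1(w),h_2(w),\dots)$.

**Definition 2.** Define subsets of $[0,1]^2$ by
$$\begin{aligned}
E_0&:=\{(w,y)\mid w\in C,\ y\ge\pi(w)\}\ \cup\ \bigcup_{q\in D}\{(w,y)\mid w\in C_q,\ y\ge q-2^{1-|q|}\},\\
E_i&:=(C\times[0,1])\ \cup\ \bigcup_{q\in D}\{(w,x)\mid w\in C_q,\ x\ge h_i(w)\}\qquad(i\ge1).
\end{aligned}$$
For $i\ge0$, let $G_i(w,x):=w-\operatorname{dist}((w,x),E_i)$, with distance in the maximum norm.

**Lemma 1.** *Each $G_i$ is a continuous connective. We have $G_i(w,x)\le w$, with equality iff $(w,x)\in E_i$.*

*Proof.* We first check that $E_i$ is closed. Take a sequence $(w_j,x_j)$ in $E_i$ converging to $(w,x)$. If infinitely many $w_j$ lie in $C$, or in a single $C_q$, then $(w,x)\in E_i$ by continuity of $\pi$ and $h_i$. Otherwise we may assume $w_j\in C_{q_j}$ with pairwise distinct $q_j$. Then $w\in C$, which suffices for $i\ge1$. For $i=0$ we also have $|q_j|\to\infty$ and $x_j\ge\pi(w_j)-2^{1-|q_j|}$, so $x\ge\pi(w)$. Thus $E_i$ is closed, and the second claim follows.

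Since $(0,x)\in E_i$, the values of $G_i$ lie in $[0,1]$. Distance is $1$-Lipschitz, so $G_i$ is continuous and monotone in $w$. Finally, let $x\le\tilde x$ and $(w',x')\in E_i$. Then $(w',\max(x',\tilde x))$ lies in $E_i$ and is at least as close to $(w,\tilde x)$ as $(w',x')$ is to $(w,x)$. Hence $G_i$ is monotone in $x$. ∎

Intuitively, a number $w\in C_q$ encodes an inference: if $x_i\ge h_i(w)$ for all $i$, and $y$ has come within $2^{1-|q|}$ of $q$, then raise $y$ to $q$. A unary connective selects the inferences that are sound for $f$, and a greatest fixpoint finds the best applicable one. The condition on $y$ ensures that limits of inferences from different gaps never raise $y$.

**Lemma 2.** *Let $f$ be an $n$-ary aggregator of Baire class 1. There is a continuous unary connective $\gamma_f$ such that the functions*
$$\begin{aligned}
W_f(w,y,x)&:=\min\{\gamma_f(w),G_0(w,y),G_1(w,x_1),\dots,G_n(w,x_n)\},\\
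H_f(y,x)&:=\pi\bigl(\nu w.\,W_f(w,y,x)\bigr)
\end{aligned}$$
*satisfy $H_f(y,x)>y$ if $y<f(x)$, and $H_f(y,x)=y$ if $y\ge f(x)$.*

*Proof.* For $r\in D$, write $\{f>r\}$ as an increasing union of closed sets $F_{r,1}\subseteq F_{r,2}\subseteq\cdots$. For $q\in D$ put
$$F_q:=\bigcup\{F_{r,|q|}\mid r\in D,\ r\ge q,\ |r|\le|q|\}.$$
This union is finite, so $F_q$ is closed, and $f>q$ on $F_q$. With $h=(h_1,\dots,h_n)$, let
$$K:=C\cup\bigcup_{q\in D}\{w\in C_q\mid h(w)\in F_q\},\qquad\gamma_f(w):=w-\operatorname{dist}(w,K).$$
As in Lemma 1, $K$ is closed and $\gamma_f$ is a continuous connective, with $\gamma_f(w)\le w$ and equality exactly on $K$. The fixpoints of $W_f(\cdot,y,x)$ are therefore the following:

- (a) the $w\in C$ with $\pi(w)\le y$;
- (b) the $w\in C_q$, for $q\in D$, with $h(w)\in F_q$, $\;h(w)\le x$ and $q\le y+2^{1-|q|}$.

Some fixpoint of kind (a) has $\pi(w)=y$. Every fixpoint of kind (b) has $\pi(w)=q<f(h(w))\le f(x)$. Hence $y\le H_f(y,x)\le\max(y,f(x))$, which settles the case $y\ge f(x)$.

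Now let $y<f(x)$, and choose $r\in D$ with $y<r<f(x)$. Take $m\ge|r|$ so large that $x\in F_{r,m}$ and $y+2^{1-m}\le r$. Let $q$ be the least odd multiple of $2^{-m}$ that exceeds $y$. Then $q\le y+2^{1-m}\le r$, so $x\in F_q$. Any $w\in C_q$ with $h(w)=x$ is a fixpoint of kind (b), and thus $H_f(y,x)\ge q>y$. ∎

**Theorem 3.** *Let $f$ be an $n$-ary aggregator of Baire class 1, and let $x\in[0,1]^n$. Then*
$$f(x)=\mu y.\;\pi\bigl(\nu w.\,W_f(w,y,x)\bigr).$$
*Moreover, $f(x)$ is the unique solution $y\in[0,1]$ of*
$$y=\operatorname{avg}\bigl(H_f(y,x),\ 1-H_{f^\partial}(1-y,\mathbf 1-x)\bigr).\tag{2}$$

*Proof.* By Lemma 2, the fixpoints of $H_f(\cdot,x)$ are exactly the $y\ge f(x)$. This gives the first claim.

The dual $f^\partial$ is again an aggregator of Baire class 1, and $1-y<f^\partial(\mathbf 1-x)$ iff $y>f(x)$. So the second argument of the mean in (2) is smaller than $y$ if $y>f(x)$, and equals $y$ otherwise. The first argument exceeds $y$ if $y<f(x)$, and equals $y$ otherwise. Their mean equals $y$ exactly when $y=f(x)$. ∎

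## 4 Reconstructing Approximators as Binary Programs

We apply Theorem 3 to the operator $S_A$. This operator can be discontinuous even when $A$ is continuous, which is why we proved the theorem beyond continuous functions.

**Lemma 4.** *If an approximator $A$ is lower semicontinuous in each component, then so is $S_A$.*

*Proof.* Let $Z_0:=\mathbf 0$ and $Z_{j+1}(L,U):=A(L[Z_j(L,U)],U)$. Suppose that $Z_j$ is lower semicontinuous and $(L_m,U_m)\to(L,U)$. Then $Y_m:=\min(Z_j(L_m,U_m),Z_j(L,U))$ converges to $Z_j(L,U)$, and
$$\liminf_m Z_{j+1}(L_m,U_m)\ \ge\ \liminf_m A(L_m[Y_m],U_m)\ \ge\ Z_{j+1}(L,U).$$
So all $Z_j$ are lower semicontinuous, and so is $Z:=\sup_jZ_j$. The $Z_j$ increase and lie below $S_A$. At each pair we also have $A(L[Z],U)\le\liminf_jA(L[Z_j],U)=Z$, so $Z$ is a pre-fixpoint. Hence $Z=S_A$. ∎

The program below obtains greatest fixpoints by negating least ones, a device familiar from the alternating fixpoint [Van Gelder, 1993]. Its outer recursion runs through negation, where lower bounds settle on a least solution and upper bounds on a greatest one. Uniqueness in (2) makes both correct.

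**Theorem 5.** *Let $A$ be an approximator over $\Pi$ that is lower semicontinuous, or more generally such that all components of $S_A$ are of Baire class 1. There is a binary program $Q$ with continuous connectives, the same input atoms and at most $4|\Pi|$ rules, such that:*

1. *restriction to $\Pi$ is a $\le_p$-isomorphism from the stable fixpoints of $Q$ onto those of $A$;*
2. *this isomorphism matches the stable models of $Q$ with those of $A$, and matches their well-founded fixpoints at every consistent input.*

*Proof.* Let $\xi$ be the tuple of literals that lists all input atoms and all ${\sim}r$ with $r\in\Pi$. For each defined atom $p$, there is an aggregator $f_p$ of Baire class 1 with
$$S_A(L,U)(p)=f_p(\xi(L,U)).$$

Introduce new atoms $\bar r$ for $r\in\Pi$, and $v_p,v'_p$ for $p\in\Pi_{\rm def}$. Associate two negative literals with each literal over $\Pi$:
$$r^+:={\sim}\bar r,\qquad r^-:={\sim}r,\qquad({\sim}r)^+:={\sim}r,\qquad({\sim}r)^-:={\sim}\bar r.$$
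For $r\in\Pi$ and $p\in\Pi_{\rm def}$, the program $Q$ has the rules
$$\begin{aligned}
\bar r&\gets{\sim}r,\\
v_p&\gets(W_{f_p})^\partial(v_p,\,p^-,\,\xi^-),\\
v'_p&\gets(W_{f_p^\partial})^\partial(v'_p,\,p^+,\,\xi^+),\\
p&\gets\operatorname{avg}\bigl(\pi({\sim}v_p),\,\pi(v'_p)\bigr).
\end{aligned}$$
Here $(W_f)^\partial$ abbreviates the formula built from binary maxima, $\gamma_f^\partial$ and the $G_i^\partial$. So $Q$ is binary and its connectives are continuous.

We claim that $(L,U)$ is a stable fixpoint of $Q$ iff it satisfies the following equations and their *mirror images*, in which $L$ and $U$ are exchanged:
$$L(\bar r)=1-U(r),\tag{3}$$
$$L(v_p)=1-\nu w.\,W_{f_p}\bigl(w,\,U(p),\,\xi(U,L)\bigr),\tag{4}$$
$$L(v'_p)=1-\nu w.\,W_{f_p^\partial}\bigl(w,\,1-L(p),\,\mathbf 1-\xi(L,U)\bigr),\tag{5}$$
$$L(p)=\operatorname{avg}\bigl(\pi(1-U(v_p)),\,\pi(L(v'_p))\bigr).\tag{6}$$
Indeed, the only dependencies left in a reduct of $Q$ are the loops at $v_p$ and $v'_p$ and the edges from $v'_p$ to $p$. Its least model can thus be computed one rule at a time, and the first and last rules give (3) and (6). Given (3) and its mirror image, every literal $\zeta$ over $\Pi$ satisfies
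$$\zeta^+(L,U)=\zeta(L,U)\quad\text{and}\quad\zeta^-(L,U)=1-\zeta(U,L).$$
The middle rules now give (4) and (5), by the identity $\mu v.\,W^\partial(v,a,b)=1-\nu w.\,W(w,1-a,\mathbf 1-b)$. This proves the claim.

Equations (3)–(5) and their mirror images extend each pair over $\Pi$ uniquely to the new atoms. This extension is $\le_p$-monotone and sends exact pairs to exact pairs.

Substitute (5) and the mirror image of (4) into (6). Since $\pi$ is self-dual, the result is equation (2) for $f_p$, with $y=L(p)$ and $x=\xi(L,U)$. By Theorem 3, it is equivalent to $L(p)=S_A(L,U)(p)$. Likewise, the mirror image of (6) is equivalent to $U(p)=S_A(U,L)(p)$.

So the stable fixpoints of $Q$ are exactly the extensions of those of $A$. Extension and restriction both preserve $\le_p$, exactness and the input, and both assertions follow. ∎

Theorem 5 applies to $\mathcal T_P$ for every program $P$ with continuous connectives. Applied to the single rule $y\gets f(x_1,\dots,x_n)$, it gives the following.

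**Corollary 6.** *Every $n$-ary aggregator of Baire class 1 is defined by a binary program with continuous connectives and $n+4$ rules.*

## 5 Stratified and Tight Programs

In the program of Theorem 5, the positive loop at $v_p$ lies on a cycle through negation. We now show that such mixing cannot be avoided.

### 5.1 Alternation-Free Systems

**Definition 3.** An *alternation-free system of arity $k$* has inputs $x_1,\dots,x_n$ and finitely many variables, all ranging over $[0,1]$. Each variable $z_v$ has an equation $z_v=\Gamma_v$, where $\Gamma_v$ is a monotone function of at most $k$ inputs and variables.

The variables are divided into a sequence of blocks, each marked *least* or *greatest*. Equations in a block mention only inputs, that block and earlier blocks. The blocks are solved in order, each by its least or greatest simultaneous solution. In this way every variable *computes* a monotone function of the inputs.

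**Lemma 7.** *Let $k\ge2$. If an unmixed $k$-ary program defines $f$, then an alternation-free system of arity $k$ computes $f$. The same holds if an arbitrary $k$-ary program satisfies Definition 1 with the Kripke–Kleene fixpoint in place of the well-founded one.*

*Proof.* We use the inputs $(x,\mathbf 1)$ and write $N:=\mathbf 1-U$. On input atoms we then have $L=x$ and $N=\mathbf 0$. The fixpoint equations of the approximator become
$$\begin{aligned}
L(p)&=\mathcal B_p\,[\,r\mapsto L(r),\ {\sim}r\mapsto N(r)\,],\\
N(p)&=\mathcal B_p^\partial\,[\,r\mapsto N(r),\ {\sim}r\mapsto L(r)\,],
\end{aligned}\tag{7}$$
where $\mathcal B_p^\partial$ is $\mathcal B_p$ with all connectives dualized. These equations are monotone, and $\le_p$ becomes the componentwise order on $(L,N)$. The Kripke–Kleene fixpoint is their least solution, so it needs a single least block.

For the well-founded fixpoint, split the program into its strongly connected components.

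- Suppose a component has no negative edge. Then its reducts depend only on earlier atoms. Its $L$-values are the least solution of their equations in (7), and its $N$-values are the greatest solution of theirs. This gives two blocks.
- Suppose a component has no cycle of positive edges. Then each of its reducts has a unique fixpoint, so its stable fixpoints are exactly the solutions of (7). This gives one least block.

Finally, name every subformula by a new variable in the same block. The solutions of the old and new block correspond by an order isomorphism. The resulting system has arity $k$, and its variable $L(y)$ computes $f$. ∎

### 5.2 A Ramsey Lemma

We construct finite sets on which any given list of functions behaves uniformly somewhere, in the spirit of canonical Ramsey theory [Erdős and Rado, 1950]. We use two classical theorems.

- *Product Ramsey theorem* [Graham *et al.*, 1990]. For all $d,r,c$ there is $M$ such that every $c$-colouring of $\binom{[M]}d^d$ is constant on $\binom{M_1}d\times\dots\times\binom{M_d}d$ for some $r$-element sets $M_1,\dots,M_d\subseteq[M]$.
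- *Ramsey theorem for ordered structures* [Nešetřil and Rödl, 1977; Abramson and Harrington, 1978]. Let $\mathfrak A,\mathfrak B$ be finite linearly ordered structures in a finite relational signature, and let $c\ge1$. There is such a structure $\mathfrak C$ with the following property. For every $c$-colouring of the embeddings $\mathfrak A\to\mathfrak C$, there is an embedding $\phi\colon\mathfrak B\to\mathfrak C$ such that all embeddings of $\mathfrak A$ that factor through $\phi$ have one colour. (Embeddings preserve and reflect all relations.)

Let $\Delta$ be a finite set of at least two *directions*. A *point* over $[m]$ is a map $\Delta\to[m]$. A *line in direction $t$* is a map $\Delta\setminus\{t\}\to[m]$. A point lies on a line if it extends it.

An *arrangement* is a set of lines. The *type* of a point is the set of directions of those lines of the arrangement on which it lies. An *embedding* of an arrangement $\mathcal K$ over $[m_0]$ into an arrangement $\mathcal L$ over $[m]$ is a family $\phi$ of injections $\phi_t\colon[m_0]\to[m]$, for $t\in\Delta$, applied letter by letter, such that $b\in\mathcal K$ iff $\phi(b)\in\mathcal L$. Embeddings preserve types.

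**Lemma 8.** *For all $\Delta$, $m_0$ and $c$, there is an arrangement $\mathcal L$ over some $[m]$, $m\ge2$, with the following property. For every $c$-colouring of the points over $[m]$ there is a map $\chi\colon2^\Delta\to[c]$ such that each arrangement over $[m_0]$ has an embedding into $\mathcal L$ that sends every point of type $\tau$ to a point of colour $\chi(\tau)$.*

*Proof.* Fix an order on $\Delta$. Encode an arrangement over an alphabet $[m']$ as a structure on $\Delta\times[m']$, ordered lexicographically. For each $t\in\Delta$, it has a unary predicate for $\{t\}\times[m']$ and a relation $R_t$ of arity $|\Delta|-1$ that lists the lines in direction $t$.

Write all arrangements over $[m_0]$ in pairwise disjoint alphabets, and let $\mathfrak B$ encode their union. Each of them embeds into the union, because every line contains a letter. For $\tau\subseteq\Delta$, let $\mathfrak A_\tau$ encode the arrangement over $[1]$ whose only point has type $\tau$. The embeddings $\mathfrak A_\tau\to\mathfrak B$ are exactly the points of type $\tau$ of the union.

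Apply the Ramsey theorem for ordered structures once for each $\mathfrak A_\tau$, starting from $\mathfrak B$ and using each result as the next $\mathfrak B$. This gives a structure $\mathfrak C$ that works for all $\mathfrak A_\tau$ simultaneously. Let its universe be $[m]$, and let $\mathcal L$ consist of the tuples of its relations $R_t$, read as lines in direction $t$.

An embedding $\mathfrak A_\tau\to\mathfrak C$ is a point over $[m]$, so a colouring of points colours these embeddings. The resulting $\phi\colon\mathfrak B\to\mathfrak C$ embeds the union into $\mathcal L$, and the colour of an image point depends only on its type. ∎

The next proof represents lines by rectangles in the plane, by reading digit strings forwards and backwards. This idea is known from colouring problems for rectangles [Pach and Tardos, 2010].

**Lemma 9.** *Let $d\ge3$ and $s\ge1$. There is a finite set $X\subseteq\mathbb R^{d+4}$, with no two elements related by $\ll$, that has the following property. For all functions $g_1,\dots,g_s\colon X\to\mathbb R$ there are $a_1,\dots,a_d,b_1,\dots,b_d\in X$ and $J_1,\dots,J_s\subseteq[d]$ such that, for all $j\in[d]$ and $v\in[s]$:*

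1. *$a_1\le b_j$ and $a_j\le b_1$, in each case with equality in coordinate $j$ only;*
2. *$g_v(a_1)=g_v(b_j)$ iff $j\in J_v$ iff $g_v(a_j)=g_v(b_1)$;*
3. *$|J_v|\le1$ or $J_v=[d]$.*

*Proof.* **Frames.** Let $c:=2^{ds}$, and take $M$ from the product Ramsey theorem with $r=5d$. Put $\Delta:=[M]^d$. A *frame* is a tuple $(t^1,\dots,t^d)$ of directions such that
$$t^j_j<t^{j+1}_j<\dots<t^{j+d-1}_j\qquad\text{for all }j\in[d],$$
with superscripts taken modulo $d$. We say that $t^i$ has *role* $i$. A frame is determined by the set of its members, and we identify it with this set. Listing the values used in each coordinate gives a bijection between frames and $\binom{[M]}d^d$.

Take $\mathcal L$ over $[m]$ from Lemma 8, with $m_0=d$. A *junction* is a point whose type is a frame. Its *$i$-th line* is the line through it whose direction has role $i$.

**The set $X$.** Order $\Delta$. For a word $a\in\{0,\dots,m+1\}^\Delta$, let $\lambda(a)$ and $\rho(a)$ be its values as a numeral in base $m+2$, read forwards and backwards. For a line $b$, let $b^-$ and $b^+$ be the words obtained by filling the missing position with $0$ and $m+1$. Associate with $b$ the rectangle
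$$[\lambda(b^-),\lambda(b^+)]\times[\rho(b^-),\rho(b^+)].$$
If a point $a$ lies on $b$, then $(\lambda(a),\rho(a))$ is in the interior of this rectangle. Conversely, suppose that $(\lambda(a),\rho(a))$ is in the rectangle. The first interval forces $a$ to agree with $b$ before the missing position, and the second forces agreement after it. So $a$ lies on $b$.

Let $X$ consist of the vectors
$$\begin{aligned}
\hat a&:=\bigl(t^1_1,\dots,t^d_d,\ \lambda(a),-\lambda(a),\ \rho(a),-\rho(a)\bigr)&&\text{for junctions $a$ of type }(t^1,\dots,t^d),\\
\hat b&:=\bigl(t_1,\dots,t_d,\ \lambda(b^+),-\lambda(b^-),\ \rho(b^+),-\rho(b^-)\bigr)&&\text{for lines $b\in\mathcal L$ in direction }t.
\end{aligned}$$
By the definition of frames,
$$\text{if $b$ is the $i$-th line of $a$, then $\hat a\le\hat b$, with equality in coordinate $i$ only.}\tag{8}$$

Suppose $x\ll x'$ in $X$. The last four coordinates show that $x'=\hat b$ for a line $b$, and that the point or rectangle belonging to $x$ lies in the interior of the rectangle of $b$. If $x$ comes from a line, then all $m\ge2$ points of that line lie on $b$. The two lines then coincide, which is impossible. If $x$ comes from a junction, then $b$ is one of its $d$ lines, contrary to (8). So no two elements of $X$ are related by $\ll$.

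**One colour.** Let $g_1,\dots,g_s$ be given, and regard them as functions on junctions and lines. Colour a junction $a$ by the $s$ sets
$$\{i\in[d]\mid g_v\text{ has the same value on $a$ and on its $i$-th line}\},\qquad v\in[s].$$
Colour the other points arbitrarily. Lemma 8 gives a colouring $\chi$ of types, and so of frames. By the choice of $M$, there are sets $M_1,\dots,M_d$ of size $5d$ such that all frames inside $M_1\times\dots\times M_d$ have one colour $(J_1,\dots,J_s)$. Call these frames *good*, and identify each $M_j$ with $[5d]$ in increasing order.

We use the following observation twice.

> $(*)$ Let $Y$ be a set of points over $[d]$, with a good frame $\tau_a$ for each $a\in Y$. Suppose that whenever two points of $Y$ differ in only one direction, that direction belongs to both their frames. Then $Y$ can be realized in $\mathcal L$ by junctions of types $\tau_a$ and colour $(J_1,\dots,J_s)$, with common lines preserved.

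To see this, take the arrangement of all lines through the points $a\in Y$ in the directions of $\tau_a$. By the hypothesis, each $a$ has type exactly $\tau_a$. Now embed this arrangement by Lemma 8.

**Assertions 1 and 2.** Let $t:=(3d,\dots,3d)$. For each $j$, choose a good frame in which $t$ has role $j$. Assign these $d$ frames to the $d$ points of one line in direction $t$, and apply $(*)$. We obtain junctions $a_1,\dots,a_d$ on a common line $b_1$, which is the $j$-th line of $a_j$. Let $b_j$ be the $j$-th line of $a_1$. The corresponding vectors satisfy assertion 1 by (8), and assertion 2 by the definition of the colour.

**Assertion 3.** Suppose $J_v$ contains two different roles $i,i'$, and let $j$ be any third role. We show that $j\in J_v$.

Let $\tau$ be the good frame that uses the values $2d+1,\dots,3d$ in every coordinate. Let $t$ and $t'$ be its members with roles $i$ and $j$. Define a direction $t^*$ coordinate by coordinate: its value is $d$ where frames place role $i'$ below role $i$, and $4d+1$ elsewhere.

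There is a good frame $\sigma$ in which $t$ has role $i$ and $t^*$ has role $i'$. Indeed, in each coordinate their values are in the required order, with at least $d-1$ unused values below, between and above them. For the same reason there is a good frame $\sigma'$ in which $t'$ has role $i$ and $t^*$ has role $i'$.

Consider the following seven points, which have letter $1$ in all directions other than $t,t^*,t'$.

| letters at $t,t^*,t'$ | 111 | 211 | 221 | 222 | 232 | 132 | 112 |
|---|---|---|---|---|---|---|---|
| frame | $\tau$ | $\sigma$ | $\sigma'$ | $\sigma'$ | $\sigma$ | $\sigma$ | $\sigma'$ |
| direction to the next point | $t$ | $t^*$ | $t'$ | $t^*$ | $t$ | $t^*$ | $t'$ |

Read cyclically, consecutive points differ in one direction, which belongs to both their frames. All other pairs differ in at least two directions. So $(*)$ realizes this heptagon in $\mathcal L$.

At each vertex other than the first, the two sides have roles $i$ and $i'$, so $g_v$ has the same value on both. Hence $g_v$ has one value on all seven sides. At the first vertex the sides have roles $i$ and $j$. Since $i\in J_v$, this vertex has that value too, and therefore $j\in J_v$. ∎

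### 5.3 The Lower Bound

We build an aggregator that is constant on the sets of Lemma 9 and increases when they are shifted along the diagonal. In an alternation-free system, the variables with $J_v=[d]$ will be unable to follow that increase.

**Theorem 10.** *Let $k\ge2$ and $n=k+5$. There is an $n$-ary aggregator $f$ that no alternation-free system of arity $k$ computes. It is $1$-Lipschitz for the maximum norm and satisfies $\min_ix_i\le f(x)\le\max_ix_i$.*

*Proof.* **The aggregator.** Put $d:=k+1$, so that $n=d+4$. For $s\ge2$, let $X_s$ be the set from Lemma 9, scaled by a positive factor and translated into the cube
$$\bigl(2^{-s},\ \tfrac12-2^{-s},\ 0,\dots,0\bigr)+[0,2^{-s-2}]^n.$$
These cubes lie in $[0,\frac12]^n$, and points of different cubes are incomparable. So no two elements of $X:=\bigcup_sX_s$ are related by $\ll$. Define
$$\delta(x):=\inf_{z\in X}\max_i\,(x_i-z_i),\qquad f(x):=\delta(x)-\delta(\mathbf 0).$$
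Write $x^\varepsilon:=x+\varepsilon\mathbf 1$. The function $f$ is monotone, with $f(\mathbf 0)=0$ and $f(x^\varepsilon)=f(x)+\varepsilon$. This gives the Lipschitz property and the stated bounds. Moreover $\delta$ vanishes on $X$, so
$$f(x^\varepsilon)=\varepsilon-\delta(\mathbf 0)\qquad\text{for all }x\in X,\ \varepsilon\in[0,\tfrac12].\tag{9}$$

**Two heights.** Suppose that an alternation-free system of arity $k$ computes $f$. Let $g_1,\dots,g_s$ list the $n$ input projections and the functions computed by its variables.

For each $\varepsilon\in[0,\frac12]$, record the triples $(v,x,x')\in[s]\times X_s\times X_s$ with $g_v(x^\varepsilon)<g_v(x'^{\,\varepsilon})$. For each such triple, also record a rational number strictly between the two values. There are only countably many possible records, so two heights $\varepsilon<\eta$ have the same record. For all $v$ and all $x,x'\in X_s$ we then have
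$$\begin{aligned}
g_v(x^\varepsilon)=g_v(x'^{\,\varepsilon})\ &\Longrightarrow\ g_v(x^\eta)=g_v(x'^{\,\eta}),\\
g_v(x^\varepsilon)<g_v(x'^{\,\varepsilon})\ &\Longrightarrow\ g_v(x^\eta)<g_v(x'^{\,\varepsilon}).
\end{aligned}\tag{10}$$

Apply Lemma 9 to the functions $x\mapsto g_v(x^\varepsilon)$ on $X_s$. Call $v$ *full* if $J_v=[d]$. By assertion 1, no input is full.

If $v$ is full, then $g_v$ takes one value $c_v$ on all $a_j^\varepsilon$ and $b_j^\varepsilon$. By (10), it takes one value $c'_v\ge c_v$ on all $a_j^\eta$ and $b_j^\eta$.

If $j\notin J_u$, then monotonicity of $g_u$, assertions 1 and 2, and (10) give
$$g_u(a_1^\eta)<g_u(b_j^\varepsilon)\qquad\text{and}\qquad g_u(a_j^\eta)<g_u(b_1^\varepsilon).\tag{11}$$
Each $\Gamma_v$ has at most $k<d$ arguments, and each non-full argument $u$ has $|J_u|\le1$. So there is an index $j(v)$ for which (11) holds for all non-full arguments of $\Gamma_v$ at once.

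**Full variables do not move.** We show by induction over the blocks that $c_v=c'_v$ for every full $v$.

Consider a least block. Define an assignment by
$$z_u:=c_u\ \text{ if $u$ is full},\qquad z_u:=g_u(a_1^\eta)\ \text{ otherwise}.$$
We have $z_u\le g_u(a_1^\eta)$ for all $u$. Equality holds on inputs and, by induction, on earlier blocks. Let $v$ belong to the block.

- If $v$ is not full, then $\Gamma_v(z)\le g_v(a_1^\eta)=z_v$.
- If $v$ is full, put $j=j(v)$. Every argument $u$ of $\Gamma_v$ satisfies $z_u\le g_u(b_j^\varepsilon)$, by the definition of $c_u$ or by (11). Hence $\Gamma_v(z)\le g_v(b_j^\varepsilon)=c_v=z_v$.

So $z$ is a pre-fixpoint of the block at input $a_1^\eta$. The least solution lies below it, which gives $c'_v\le c_v$ for the full variables of the block.

For a greatest block, define instead
$$z_u:=c'_u\ \text{ if $u$ is full},\qquad z_u:=g_u(b_1^\varepsilon)\ \text{ otherwise}.$$
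Now $z_u\ge g_u(b_1^\varepsilon)$ for all $u$, with equality on inputs and earlier blocks. Let $v$ belong to the block.

- If $v$ is not full, then $\Gamma_v(z)\ge g_v(b_1^\varepsilon)=z_v$.
- If $v$ is full, put $j=j(v)$. Every argument $u$ of $\Gamma_v$ satisfies $z_u\ge g_u(a_j^\eta)$. Hence $\Gamma_v(z)\ge g_v(a_j^\eta)=c'_v=z_v$.

So $z$ is a post-fixpoint of the block at input $b_1^\varepsilon$. The greatest solution lies above it, which gives $c_v\ge c'_v$. This completes the induction.

By (9), the variable $v$ that computes $f$ is full and has $c'_v-c_v=\eta-\varepsilon>0$. This is a contradiction. ∎

Together with Lemma 7 and Corollary 6, this yields the separation.

**Corollary 11.** *For every $k\ge2$, some $1$-Lipschitz aggregator of arity $k+5$ is defined by a binary program with continuous connectives, but by no unmixed $k$-ary program. In particular, no stratified or tight $k$-ary program defines it. No $k$-ary program defines it under the Kripke–Kleene semantics either.*

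## 6 Applying the Results to Program Translations

### 6.1 Rule-by-Rule Translations

By the splitting theorem, a program that defines $f$ can replace the rule $y\gets f(x_1,\dots,x_n)$ whenever the $x_i$ do not depend on $y$. Theorem 5 handles recursion by translating the whole program at once. One might hope for a single replacement that works in every context.

Let $Q$ have input atoms $x_1,\dots,x_n$ and a defined atom $y$. A *context* is a binary program $R$ with continuous connectives whose only input atom is $y$, and whose defined atoms are $x_1,\dots,x_n$ and atoms not occurring in $Q$. Call $Q$ a *substitute* for $f$ if, for every context $R$, the atom $y$ has the same well-founded bounds in $Q\cup R$ as in $\{y\gets f(x_1,\dots,x_n)\}\cup R$.

**Theorem 12.** *If an aggregator has a $k$-ary substitute, then a positive $k$-ary program defines it. Hence the aggregator of Theorem 10 has no $k$-ary substitute.*

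*Proof.* Let $Q$ be a $k$-ary substitute for $f$. The contexts (1) show that $Q$ defines $f$. Let $(L^*,U^*)$ be its well-founded fixpoint at input $(\mathbf 0,\mathbf 1)$, and let $Q^*$ be its reduct by $L^*$. This positive $k$-ary program defines an aggregator $f^*$, where $f^*(z)$ is the value of $y$ in its least model at input $z$. We show that $f^*=f$.

The well-founded fixpoint $(L,U)$ of $Q$ at input $(\mathbf 0,z)$ has $L\ge L^*$, and $U$ is the least model at input $z$ of the reduct by $L$. Hence $f(z)=U(y)\le f^*(z)$.

Suppose that $f(z)<f^*(z)$. Choose a continuous unary connective $\theta$ with $\theta(f(z))=0$ and $\theta(f^*(z))=1$. Let $R$ be the context
$$e\gets{\sim}e,\qquad x_i\gets\min\bigl(e,\max(z_i,\theta(y))\bigr)\quad(i\in[n]).$$
The assignment $e=1$, $x=z$, $y=f(z)$ is a model of every reduct of $\{y\gets f(x)\}\cup R$. So in that program the well-founded upper bound of $y$ is at most $f(z)$.

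For $Q\cup R$, extend $(L^*,U^*)$ by the bounds $(0,1)$ for $e$.

- The least model of the reduct by $U^*$ has $e=0$ and $x=\mathbf 0$. It therefore equals $L^*$.
- The least model of the reduct by $L^*$ has $e=1$. It thus has $x\ge z$, then $y\ge f^*(z)$, and then $x=\mathbf 1$. It therefore equals $U^*$.

So $(L^*,U^*)$ is a stable fixpoint of $Q\cup R$. The well-founded upper bound of $y$ is then at least $U^*(y)\ge f^*(z)>f(z)$, a contradiction. The last assertion follows from Lemma 7 and Theorem 10. ∎

### 6.2 Ultimate Semantics

Denecker *et al.* [2004] define the ultimate semantics using consistent pairs only. A *consistent approximator* consists of two maps $A^-,A^+$ from consistent pairs to $[0,1]^{\Pi_{\rm def}}$. They agree on exact pairs, and are respectively monotone and antimonotone for $\le_p$.

At a fixed consistent input, its well-founded fixpoint is reached by transfinite iteration from $(\mathbf 0,\mathbf 1)$ on the defined atoms. Each step replaces $L$ by the least fixpoint of $A^-(\cdot,U)$ below $U$, and $U$ by the least fixpoint of $A^+(L,\cdot)$ above $L$. At an exact input, $I$ is a stable model if it is the least fixpoint of $A^-(\cdot,I)$ below $I$.

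The *ultimate approximator* of a program $P$ is the consistent approximator
$$A^-(L,U)(p):=\inf_{L\le I\le U}\mathcal B_p(I,I),\qquad A^+(L,U)(p):=\sup_{L\le I\le U}\mathcal B_p(I,I).$$
It is continuous if the connectives of $P$ are.

**Theorem 13.** *For every continuous consistent approximator over $\Pi$, there is a binary program with continuous connectives and at most $4|\Pi|$ rules that, after restriction to $\Pi$, has the same stable models and the same well-founded fixpoint at every consistent input. This applies in particular to the ultimate approximator of any program with continuous connectives.*

*Proof.* Define
$$A(L,U):=A^-(L,U)\ \text{ if }L\le U,\qquad A(L,U):=A^+(U,L)\ \text{ if }U\le L.$$
This is a continuous map on a closed subset of $\mathcal I^2$. To check that it is $\le_p$-monotone, let $(L,U)\le_p(L',U')$. If both pairs fall under the same clause, the claim is immediate. If $U\le L$ and $L'\le U'$, the pairs are equal. If $L\le U$ and $U'\le L'$, then $I:=\max(L,U')$ lies in both $[L,U]$ and $[U',L']$, so
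$$A^-(L,U)\le A^-(I,I)=A^+(I,I)\le A^+(U',L').$$

In a compact Hausdorff space with a closed partial order, every continuous monotone real function on a closed subset has a continuous monotone extension to the whole space [Nachbin, 1965]. Extending each component and truncating to $[0,1]$ makes $A$ a continuous approximator in the sense of Section 2.1.

The semantics is unchanged. The well-founded iteration of $A$ passes through consistent pairs of increasing precision. So a step from $(L,U)$ to $(L',U')$ has $L\le L'\le U'\le U$. The unrestricted least fixpoints $L'$ and $U'$ therefore lie below $U$ and above $L$ respectively, where $A$ agrees with $A^-$ and $A^+$. Hence the two iterations coincide. Likewise, $I$ is the least fixpoint of $A(\cdot,I)$ iff it is the least fixpoint below $I$, so the stable models coincide.

Now apply Theorem 5 to $A$. ∎

This translation cannot be made to preserve stratification, even for a single non-recursive rule that is already binary.

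**Theorem 14.** *For every $k\ge2$ there is a rule $y\gets\varphi$ over $k+5$ input atoms, with continuous connectives of arity at most two, that has the following property. No unmixed $k$-ary program gives $y$ the ultimate well-founded bounds of this rule, at all consistent inputs, under the standard well-founded semantics.*

*Proof.* Let $f$ be the aggregator of Theorem 10, of arity $n=k+5$. Let $\mathcal N$ be the set of functions $x\mapsto\varphi(x,x)$, where $\varphi$ is a formula over the input atoms with continuous connectives of arity at most two.

The set $\mathcal N$ contains the projections and is closed under weighted means. It is closed under $g\mapsto1-g$, by dualizing all connectives and exchanging $r$ with ${\sim}r$.

It is also closed under composition with any continuous $\Phi\colon[0,1]\to[0,1]$. To see this, let $B(a,b)$ be the minimum of $\Phi$ on $[a,1-b]$ if $a\le1-b$, and its maximum on $[1-b,a]$ otherwise (cf. [Yang and Ozay, 2019]). Then $B$ is a continuous connective, and $\Phi(t)=B(t,1-t)$.

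By Kolmogorov [1957], there are continuous univariate functions with
$$f(x)=\sum_{j=0}^{2n}\Phi_j\Bigl(\sum_{i=1}^n\psi_{ij}(x_i)\Bigr).$$
After rescaling all intermediate ranges affinely into $[0,1]$, the sums become weighted means. So $f\in\mathcal N$, witnessed by some $\varphi$.

Since $f$ is monotone, the ultimate well-founded bounds of $y\gets\varphi$ at input $(\ell,u)$ are $(f(\ell),f(u))$. A program reproducing them defines $f$. By Lemma 7 and Theorem 10, it cannot be both unmixed and $k$-ary. ∎

## 7 Discussion and Conclusion

Kettmann *et al.* [2025] embedded fuzzy logic programming into AFT. We have proved a converse over the unit interval: up to auxiliary atoms, binary programs with continuous connectives realize the stable fixpoints of every lower semicontinuous symmetric approximator. This power comes from the interaction of positive loops with recursion through negation. Without that interaction, no bound on arity suffices, even for Lipschitz aggregators. In terms of fixpoints alone, one alternation is enough to build all continuous monotone functions from monotone functions of bounded arity, and it cannot be dispensed with.

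The lower bounds for programs rely on imprecise inputs, such as those that undetermined atoms pass to a higher stratum. On exact inputs, the proof of Theorem 14 shows that one non-recursive binary rule computes any continuous function. The translations concern expressive power, and we make no claim about the cost of evaluating the unary connectives they introduce.

Two questions remain open. The connectives $G_i$ are fixed but non-standard, and we do not know whether the Łukasiewicz connectives together with continuous unary ones would suffice. We also do not know the least arity that can replace $k+5$ in Theorem 10.

## References

[Abramson and Harrington, 1978] F. G. Abramson and L. A. Harrington. Models without indiscernibles. *J. Symb. Log.*, 43, 1978.

[Apt *et al.*, 1988] K. R. Apt, H. A. Blair, and A. Walker. Towards a theory of declarative knowledge. In *Foundations of Deductive Databases and Logic Programming*. Morgan Kaufmann, 1988.

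[Arnold, 1957] V. I. Arnold. On functions of three variables. *Dokl. Akad. Nauk SSSR*, 114, 1957.

[Cornejo *et al.*, 2018] M. E. Cornejo, D. Lobo, and J. Medina. Syntax and semantics of multi-adjoint normal logic programming. *Fuzzy Sets Syst.*, 345, 2018.

[Denecker *et al.*, 2000] M. Denecker, V. Marek, and M. Truszczyński. Approximations, stable operators, well-founded fixpoints and applications in nonmonotonic reasoning. In *Logic-Based Artificial Intelligence*. Kluwer, 2000.

[Denecker *et al.*, 2004] M. Denecker, V. Marek, and M. Truszczyński. Ultimate approximation and its application in nonmonotonic knowledge representation systems. *Inf. Comput.*, 192, 2004.

[Erdős and Rado, 1950] P. Erdős and R. Rado. A combinatorial theorem. *J. London Math. Soc.*, 25, 1950.

[Filmus *et al.*, 2016] Y. Filmus, P. Hrubeš, and M. Lauria. Semantic versus syntactic cutting planes. In *STACS*, 2016.

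[Graham *et al.*, 1990] R. L. Graham, B. L. Rothschild, and J. H. Spencer. *Ramsey Theory*. Wiley, 2nd edition, 1990.

[Halaš and Pócs, 2016] R. Halaš and J. Pócs. On the clone of aggregation functions on bounded lattices. *Inf. Sci.*, 329, 2016. arXiv:1812.09534.

[Hrubeš and Pudlák, 2018] P. Hrubeš and P. Pudlák. A note on monotone real circuits. *Inf. Process. Lett.*, 131, 2018. ECCC TR17-048.

[Huffman, 1957] D. A. Huffman. The design and use of hazard-free switching networks. *J. ACM*, 4, 1957.

[Kettmann *et al.*, 2025] P. Kettmann, J. Heyninck, and H. Strass. Approximation fixpoint theory as a unifying framework for fuzzy logic programming semantics (extended version). arXiv:2507.11961, 2025.

[Kettmann *et al.*, 2026] P. Kettmann, H. Strass, J. Heyninck, and J. Spaans. Paraconsistent semantics for extended fuzzy logic programs via approximation fixpoint theory. arXiv:2605.05286, 2026.

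[Kolaitis, 1991] P. G. Kolaitis. The expressive power of stratified logic programs. *Inf. Comput.*, 90, 1991.

[Kolmogorov, 1957] A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 114, 1957.

[Loyer and Straccia, 2009] Y. Loyer and U. Straccia. Approximate well-founded semantics, query answering and generalized normal logic programs over lattices. *Ann. Math. Artif. Intell.*, 55, 2009.

[Medina *et al.*, 2001] J. Medina, M. Ojeda-Aciego, and P. Vojtáš. Multi-adjoint logic programming with continuous semantics. In *LPNMR*, 2001.

[Nachbin, 1965] L. Nachbin. *Topology and Order*. Van Nostrand, 1965.

[Nešetřil and Rödl, 1977] J. Nešetřil and V. Rödl. Partitions of finite relational and set systems. *J. Comb. Theory A*, 22, 1977.

[Pach and Tardos, 2010] J. Pach and G. Tardos. Coloring axis-parallel rectangles. *J. Comb. Theory A*, 117, 2010.

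[Van Gelder, 1993] A. Van Gelder. The alternating fixpoint of logic programs with negation. *J. Comput. Syst. Sci.*, 47, 1993.

[Vennekens *et al.*, 2006] J. Vennekens, D. Gilis, and M. Denecker. Splitting an operator: Algebraic modularity results for logics with fixpoint semantics. *ACM Trans. Comput. Log.*, 7, 2006.

[Vojtáš, 2001] P. Vojtáš. Fuzzy logic programming. *Fuzzy Sets Syst.*, 124, 2001.

[Yang and Ozay, 2019] L. Yang and N. Ozay. Tight decomposition functions for mixed monotonicity. In *IEEE CDC*, 2019.
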